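# The implicit bias of dynamic reweighting and group DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2023) argue that methods which update the sample weights during training, such as group distributionally robust optimization (group DRO), reach the same classifier as empirical risk minimization. Their analysis covers linear models and the kernel regime, and its convergence guarantees assume that the weights stay away from zero. It leaves open whether group DRO meets this assumption, and what reweighting does to a network that learns features. We answer both questions for the logistic loss, with any constant step sizes and with stochastic updates.

For linear predictors, we characterize the schemes that follow the unweighted max-margin trajectory and show that group DRO is one of them. For homogeneous networks that keep a positive margin, every limit direction is a KKT point of the unweighted margin problem. The weights of group DRO depend on the depth. At depth one and two they recover the dual variables of the margin problem, so the assumption fails in general. At depth three or more it holds. Finally, with one group per example and support vectors that span the data, the weights improve the logarithmic convergence of a generic linear classifier to a polynomial rate.

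## 1 Introduction

Reweighting the training examples is a common response to distribution shift and to poor performance on minority groups. Classical importance weighting fixes the weights in advance. Distributionally robust methods choose them during training, by moving weight toward the examples with the largest loss. The best-known instance is the online group DRO algorithm of Sagawa et al. (2020).

The benefit of these methods tends to disappear when an over-parameterized model is trained for a long time (Byrd & Lipton, 2019; Sagawa et al., 2020). The accepted explanation is the implicit bias of gradient descent. Without weights, linear classifiers converge to the max-margin direction at the rate $1/\log t$ (Soudry et al., 2018). Homogeneous networks approach KKT points of the margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020), also under stochastic subgradient updates (Schechtman & Schreuder, 2025). Xu et al. (2021) show that fixed positive weights leave the linear limit unchanged. Zhai et al. (2023) extend this conclusion to changing weights, for linear models and for networks in the neural tangent kernel regime.

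Two questions remain. First, Assumption 1 of Zhai et al. (2023) requires the weights to converge to positive limits. For group DRO it is supported only by experiment, although the weights are an output of the algorithm. Second, the kernel regime excludes feature learning. The usual analysis beyond that regime follows a smoothed margin built from one fixed loss, and that quantity need not be monotone when the weights change.

In this paper, we remove the assumption on the weights and the restriction to the kernel regime. We make three contributions.

- **The classifier.** We give a necessary and sufficient condition for a reweighted linear predictor to follow the unweighted trajectory to leading order. For homogeneous networks with a positive margin, we prove that the limit directions are unweighted KKT points. Both results cover the original stochastic group DRO algorithm.
- **The weights.** We show that group DRO recovers the dual variables of the margin problem at depth one and two. At larger depth its weights converge to positive limits.
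- **The speed.** We show that group DRO with one group per example can reach the max-margin direction at a polynomial rate, with a constant step size.

Section 2 gives the setup. Sections 3 and 4 treat linear and nonlinear predictors. Section 5 shows that our condition on the weights is sharp and considers regression. All proofs are in the appendix.

## 2 Preliminaries

The data are $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$. We write $m_i(\theta)=y_if(\theta,x_i)$, $\gamma(\theta)=\min_i m_i(\theta)$ and $\ell(m)=\log(1+e^{-m})$. Starting from a fixed $\theta_0$, a *reweighting scheme* runs

$$\theta_{t+1}=\theta_t+\eta\sum_i w_{t,i}\,|\ell'(m_i(\theta_t))|\,d_{t,i},\qquad d_{t,i}\in D_i(\theta_t).\tag{1}$$

Here $\eta>0$ is arbitrary and $D_i$ is a generalized gradient of $m_i$. The weights satisfy $w_{t,i}\ge0$ and $\sum_iw_{t,i}\le1$. They may be random and may depend on the history $\mathcal F_t$. We set $\rho_t=\|\theta_t\|$ and $u_t=\theta_t/\rho_t$, and we impose two conditions on the model.

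- **C1.** Each $m_i$ is locally Lipschitz, semialgebraic and positively homogeneous of integer degree $L\ge1$.
- **C2.** Each $D_i$ is semialgebraic and locally bounded, has a closed graph and nonempty convex values, and satisfies $D_i(c\theta)=c^{L-1}D_i(\theta)$ for $c>0$. Along any absolutely continuous curve, at almost every time, $(m_i\circ\theta)'=\langle d,\theta'\rangle$ for all $d\in D_i(\theta)$.

Bias-free ReLU networks of depth $L$ satisfy **C1**. The Clarke subdifferential satisfies **C2** (Davis et al., 2020), as does the convex hull of the backpropagation outputs for such networks (Bolte & Pauwels, 2021). Applying **C2** along rays gives $\langle d,\theta\rangle=Lm_i(\theta)$ for $d\in D_i(\theta)$.

**Coverage of a scheme.** Define the weighted loss, the worst loss and the *coverage* by

$$R_t=\sum_iw_{t,i}\ell(m_i(\theta_t)),\qquad \ell_t^{\max}=\ell(\gamma(\theta_t)),\qquad \omega_t=\frac{\mathbb E[R_t\mid\mathcal F_t]}{\ell_t^{\max}}.$$

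Coverage is at least the smallest expected weight, but it can be large when most weights are zero. If $w_t$ maximizes the weighted loss over a set containing the uniform distribution, then $\omega_t\ge1/n$. This includes CVaR, $\chi^2$-DRO and descent on the worst group.

**Group DRO.** Partition the examples into groups $I_1,\dots,I_K$ of sizes $n_g$, and let $g(i)$ be the group of example $i$. Let $\xi_t\in\mathbb R_+^n$ be i.i.d. sampling vectors with $\sum_{i\in I_g}\xi_{t,i}\le1$ and $\mathbb E\xi_{t,i}=\mu/n_{g(i)}$ for some $\mu>0$. Given a positive probability vector $q_0$ and any $\nu>0$, group DRO uses

$$R_{t,g}=\sum_{i\in I_g}\xi_{t,i}\ell(m_i(\theta_t)),\qquad q_{t+1,g}\propto q_{t,g}e^{\nu R_{t,g}},\qquad w_{t,i}=q_{t+1,g(i)}\xi_{t,i}.\tag{2}$$

Sampling a uniform group and then one of its examples gives Algorithm 1 of Sagawa et al. (2020). Taking $\xi_{t,i}=1/n_{g(i)}$ gives the full-batch version.

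**From group weights to dual variables.** The size of a step, the share of each example in it, and the accumulated size are

$$h_t=\eta\sum_iw_{t,i}|\ell'(m_i(\theta_t))|,\qquad p_{t,i}=\frac{\eta w_{t,i}|\ell'(m_i(\theta_t))|}{h_t},\qquad \sigma_t=\sum_{k<t}h_k.$$

Note that $h_t\le\eta$. If $h_t=0$, let $p_t$ be any probability vector. The shares play the role of dual variables for the margin problem (Ji & Telgarsky, 2021). For $p\in\mathbb R^n$, let $p^G\in\mathbb R^K$ be its vector of group sums. We also put

$$\kappa=\nu/\eta,\qquad \varepsilon_t=e^{-\gamma(\theta_t)},\qquad s_{t,g}=\log q_{0,g}+\nu\sum_{k<t}R_{k,g},\qquad \Phi_t=\log\sum_ge^{s_{t,g}},$$

so that $q_{t,g}=e^{s_{t,g}-\Phi_t}$.

**Claim 1.** *Group DRO satisfies $0\le\Phi_{t+1}-\Phi_t\le\nu R_t$. When $\gamma(\theta_t)\ge0$, we also have $\nu R_t\le2\kappa h_t$ and*

$$\Phi_{t+1}-\Phi_t=\kappa h_t(1+O(\varepsilon_t)),\qquad q_{t+1}-q_t=\kappa h_t(p_t^G-q_t)+O(h_t\varepsilon_t).\tag{3}$$

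The group weights are therefore a moving average of the dual variables, with time measured by $\sigma_t$. We address the following questions.

- **Q1.** Can dynamic reweighting change the margin problem that training solves?
- **Q2.** What do the weights of group DRO converge to?
- **Q3.** Can they change the rate of convergence?

## 3 Dynamic reweighting for linear predictor

Let $m_i(\theta)=\langle z_i,\theta\rangle$ with $z_i=y_ix_i$ and $\|z_i\|\le1$. Assume that the data are separable. Let $u^*$ be the unit max-margin direction, $\gamma^*=\gamma(u^*)$ its margin, and $S=\{i:\langle z_i,u^*\rangle=\gamma^*\}$ the set of support vectors. Unweighted gradient descent satisfies $\theta_t/\log t\to u^*/\gamma^*$. Our first result identifies all the schemes that do the same.

**Theorem 1.** *Consider any reweighting scheme, and let $W_t=\sum_{k<t}\ell_k^{\max}$ and $a\in[0,1)$.*

- *(a) $\theta_t/\log t\to u^*/\gamma^*$ if and only if $W_t=t^{o(1)}$.*
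- *(b) If $W_t\le t^{a+o(1)}$ and $u_t\to u$, then $\gamma(u)\ge(1-a)\gamma^*$.*
- *(c) If $\omega_t\ge t^{-a-o(1)}$, then $W_t\le t^{a+o(1)}$ almost surely. For group DRO, $W_t=t^{o(1)}$ almost surely.*

To reach a different classifier, a scheme must accumulate a polynomially large worst-case training loss. Distributionally robust methods are designed to keep this loss small, and doing so forces them to the unweighted limit.

For finer results, we exclude degenerate data.

- **C3.** The support vectors are linearly independent, and the probability vector $p^*$ on $S$ with $\sum_ip_i^*z_i=\gamma^*u^*$ is positive on $S$.

This holds for almost every separable data set (Soudry et al., 2018). The vector $p^*$, extended by zero outside $S$, is the normalized dual solution of the hard-margin SVM.

Xu et al. (2021) bound the effect of fixed weights $w$ on the convergence speed through $D_{\rm KL}(p^*\|w)$. The next proposition, a variant of the residual analysis of Soudry et al. (2018), shows that only $p^*$ can improve the logarithmic rate.

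**Proposition 1.** *Assume **C3**. If $w_t\to w$ with positive entries and $\gamma^*-\gamma(u_t)=o(1/\log t)$, then $w$ is proportional to $p^*$ on $S$.*

Choosing these weights in advance requires solving the SVM. Group DRO finds their group sums by itself.

**Theorem 2.** *For group DRO with any $\eta,\nu>0$, the following hold almost surely.*

- *(a) If $I_g$ contains no support vector, then $q_{t,g}=t^{-\kappa/\gamma^{*2}+o(1)}$.*
- *(b) Under **C3**, $q_{t,g}\to\sum_{i\in I_g}p_i^*$ for every $g$.*

Thus, under **C3**, Assumption 1 of Zhai et al. (2023) holds for the group weights exactly when every group contains a support vector. When each example is its own group, the weights converge to $p^*$ fast enough to change the rate.

**Theorem 3.** *Assume **C3** and let every group be a single example. Let $\lambda_{\min}$ be the smallest nonzero eigenvalue of the covariance of $z_i$ under $p^*$, with $\lambda_{\min}=\infty$ if $|S|=1$. Put $\beta=1$ for full batches and $\beta=1/2$ otherwise. Almost surely there is a vector $v$, orthogonal to the support vectors, such that*

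$$\theta_t=\langle\theta_t,u^*\rangle u^*+v+O(t^{-c}),\qquad q_t=p^*+O(t^{-c})$$

*for every*

$$0<c<\min\Big\{\beta,\ \frac{\kappa}{\gamma^{*2}},\ \frac{\lambda_{\min}}{2\gamma^{*2}}\Big\}.$$

*Consequently $\gamma^*-\gamma(u_t)=O(1/\log^2t)$. If the span of the support vectors contains $\theta_0$ and all the data, then $\|u_t-u^*\|=O(t^{-c})$.*

With $\theta_0=0$, the span condition holds whenever every example is a support vector, which is typical in high dimension (Hsu et al., 2021). For nearly orthonormal data and $\nu\ge\eta/n$, the exponent can be taken close to $1/2$.

Polynomial rates are also available by increasing the step size so that the norm grows quickly (Nacson et al., 2019; Ji & Telgarsky, 2021). The mechanism here is different. The step size is constant and the norm still grows like $\log t$, but the weights eliminate the constant differences between the margins of the support vectors.

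## 4 Dynamic reweighting for nonlinear predictor

We now consider any model satisfying **C1** and **C2**. A unit vector $u$ with $\gamma(u)>0$ is a *KKT direction* with *multiplier* $\lambda$ if $\lambda$ is a probability vector supported on $\{i:m_i(u)=\gamma(u)\}$ and

$$L\gamma(u)\,u\in\sum_i\lambda_iD_i(u).$$

After rescaling, these are the KKT conditions for minimizing $\|\theta\|^2$ subject to $m_i(\theta)\ge1$ for all $i$. Neither weights nor groups appear in this problem. Following Schechtman & Schreuder (2025), we work on the event that the network eventually keeps the data separated.

- **A1.** $\liminf_t\gamma(u_t)>0$.

### 4.1 The margin problem is invariant to dynamic reweighting

**Theorem 4.** *Consider either a scheme with $\omega_t\ge t^{-o(1)}$, or group DRO with $L\ge2$. Almost surely on **A1**, $\rho_t\to\infty$, the margin $\gamma(u_t)$ converges, and every limit point of $u_t$ is a KKT direction.*

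The weights may oscillate forever, vanish on most examples, or be chosen adversarially. Uniform minibatch weights recover the theorem of Schechtman & Schreuder (2025) for the logistic loss.

The proof uses their description of $u_t$ as an approximate differential inclusion on the sphere. It also needs a quantitative form of an observation of Xu et al. (2021): once the norm diverges, weights are negligible next to the exponential differences between losses.

The event **A1** can be certified from a single iterate.

**Proposition 2.** *Let $L\ge2$ and $\gamma_0>0$. There are $C,c>0$ with the following property. If a group DRO iterate satisfies $\gamma(u_{t_0})\ge\gamma_0$, $\rho_{t_0}\ge C$ and $\min_gq_{t_0,g}\ge e^{-\rho_{t_0}}$, then*

$$\mathbb P(\mathbf{A1}\mid\mathcal F_{t_0})\ge1-Ce^{-c\rho_{t_0}}.$$

For a deterministic run, **A1** therefore holds as soon as this bound is positive.

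### 4.2 Depth determines the limit of the group weights

**Theorem 5.** *For group DRO, the following hold almost surely on **A1**.*

- *(a) If $L=2$, every limit point $(u,q)$ of $(u_t,q_t)$ satisfies $q=\lambda^G$ for a multiplier $\lambda$ of $u$. In particular, $q_g=0$ if no example in $I_g$ attains the margin at $u$.*
- *(b) If $L\ge3$, then $q_t$ converges to a vector $q_\infty$ with positive entries, and $\|q_t-q_\infty\|=O(\rho_t^{2-L})$.*

Claim 1 explains the threshold. The time $\sigma_t$ of the moving average grows like $\int^{\rho_t}\rho^{1-L}d\rho$. This diverges for $L\le2$, so the weights forget their past and track the dual variables. It converges for $L\ge3$, so late in training group DRO acts as a fixed importance weighting.

For a simple example, take a bias-free ReLU network and let one group consist of an input that is twice another input with the same label. On **A1**, the weight of that group tends to zero at depth two and has a positive limit at depth three.

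## 5 Extension

**Which weights do change the classifier?** Polynomially decaying weights are enough, and their exponents prescribe the margins.

**Proposition 3.** *In the setting of Section 3, let $w_{t,i}=t^{-a_i+o(1)}$ with $a_i\in[0,1)$. Then*

$$\frac{\theta_t}{\log t}\to\hat\theta:=\arg\min\{\|\theta\|:\langle z_i,\theta\rangle\ge1-a_i\text{ for all }i\}.$$

Every cost-sensitive SVM with positive margin targets has this form after scaling. Kini et al. (2021) reach such classifiers by changing the loss. Proposition 3 reaches them by reweighting the ordinary logistic loss.

The proposition also shows that our conditions are sharp. Take $z_1=(1,0)$, $z_2=(0,b)$, $a_1=a>0$ and $a_2=0$. Then $\omega_t\ge t^{-a-o(1)}$, and the limit direction $u\ne u^*$ satisfies

$$\frac{\gamma(u)}{\gamma^*}=(1-a)\sqrt{\frac{1+b^2}{1+(1-a)^2b^2}}\ \longrightarrow\ 1-a\qquad(b\to0).$$

Hence the factor in Theorem 1(b) is optimal, and $t^{-o(1)}$ in Theorem 4 cannot be replaced by any fixed negative power.

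**The group weights in regression.** Zhai et al. (2023) observe positive limiting weights in an experiment with the squared loss. Claim 1 confirms this observation.

**Proposition 4.** *Run group DRO with the loss $\frac12(\langle\theta,x_i\rangle-y_i)^2$, where $\|x_i\|\le1$ and $\eta<2$. If a linear interpolator exists, then $q_t$ converges to a vector with positive entries.*

## 6 Discussion

We have shown that group DRO, and every scheme whose coverage is at least $t^{-o(1)}$, leaves the margin problem unchanged. The weights of group DRO still matter for shallow models, where they recover the dual solution and can accelerate linear training. For nonlinear predictors, our results describe limit points on **A1**. They do not assert that the limit is unique or that it is the KKT point selected without weights.

We suggest three further questions. 1) Can an increasing $\nu$ restore the tracking of dual variables at depth three and above? 2) Is there an acceleration like Theorem 3 for nonlinear predictors? 3) What replaces coverage for Adam and sign descent, whose bias already depends on minibatching (Baek et al., 2025; Li et al., 2026)?

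## A Appendix

The constant $C$ may change between lines. In almost-sure asymptotic statements, constants may depend on the run. We use $|\ell'(m)|\le\ell(m)\le e^{-m}$. For $m\ge0$, both $|\ell'(m)|$ and $\ell(m)$ are at least $e^{-m}/2$ and equal $e^{-m}(1+O(e^{-m}))$.

### A.1 Supplementary material for Section 2

*Proof of Claim 1.* Let $\Delta=\Phi_{t+1}-\Phi_t\ge0$. By (2),

$$q_{t,g}=q_{t+1,g}e^{\Delta-\nu R_{t,g}},\qquad R_t=\sum_gq_{t+1,g}R_{t,g}.$$

Summing the first identity and applying Jensen's inequality gives

$$e^{-\Delta}=\sum_gq_{t+1,g}e^{-\nu R_{t,g}}\ge e^{-\nu R_t}.$$

Now let $\gamma(\theta_t)\ge0$. The loss bounds give $R_{t,g}\le\varepsilon_t$, $\nu R_t\le2\kappa h_t$ and $\nu q_{t+1,g}R_{t,g}=\kappa h_tp_{t,g}^G(1+O(\varepsilon_t))$. Expanding the exponentials yields $\Delta=\kappa h_t(1+O(\varepsilon_t))$ and

$$q_{t+1,g}-q_{t,g}=q_{t+1,g}(\nu R_{t,g}-\Delta)(1+O(\varepsilon_t))=\kappa h_t(p_{t,g}^G-q_{t+1,g})+O(h_t\varepsilon_t).$$

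Replacing $q_{t+1}$ by $q_t$ on the right costs $O(h_t^2)=O(h_t\varepsilon_t)$. ∎

### A.2 Supplementary material for Section 3

#### A.2.1 Proof for Theorem 1

The shifted comparator of Wu et al. (2024) remains valid when the weights change.

**Lemma A.1.** *For any vector $v$, let $\bar v=v+\eta u^*/(2\gamma^*)$. For $j\le t$,*

$$\|\theta_t-\bar v\|^2+2\eta\sum_{k=j}^{t-1}R_k\le\|\theta_j-\bar v\|^2+2\eta(t-j)\ell(\gamma(v)).$$

*Proof.* Let $e=\theta_{k+1}-\theta_k$. Then $\langle e,u^*\rangle\ge\gamma^*h_k$ and $\|e\|^2\le h_k^2\le\eta h_k$. Hence

$$\|\theta_{k+1}-\bar v\|^2-\|\theta_k-\bar v\|^2\le2\langle e,\theta_k-v\rangle\le2\eta\big(\ell(\gamma(v))-R_k\big),$$

where the last step uses convexity of the weighted loss. Sum over $k$. ∎

Take $j=0$ and $v=u^*\log t/\gamma^*$, and note that

$$\gamma^*\sigma_t-\rho_0\le\langle u^*,\theta_t\rangle\le\rho_t\le\sigma_t+\rho_0.\tag{A.1}$$

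With deterministic constants, we obtain

$$\rho_t=O(\log t),\qquad \sigma_t=O(\log t),\qquad \sum_{k<t}R_k=O(\log^2t).\tag{A.2}$$

**Lemma A.2.** *If $\liminf_t\gamma^*\rho_t/\log t\ge b>0$, then $\rho_t\le(1/b+o(1))\gamma^*\sigma_t$. In particular, $b\le1$.*

*Proof.* Fix $\delta>0$ and put $M_k=(1+\delta)\log k$. Split the examples according to whether their margin exceeds $M_k$. Since $me^{-m}$ decreases for $m\ge1$, for large $k$ we have

$$2\rho_k(\rho_{k+1}-\rho_k)\le\rho_{k+1}^2-\rho_k^2\le h_k(2M_k+\eta)+2\eta M_ke^{-M_k}.$$

Thus $\rho_{k+1}-\rho_k\le(1+2\delta)\gamma^*h_k/b+O(k^{-1-\delta})$. By (A.1), $\sigma_t\to\infty$. Summing and letting $\delta\to0$ proves the bound. Comparing it with (A.1) gives $b\le1$. ∎

If $W_t\le t^{a+o(1)}$, some $j=j(t)\in[t/2,t)$ has $\ell_j^{\max}\le t^{a-1+o(1)}$. Therefore

$$\gamma(\theta_j)\ge(1-a-o(1))\log t.\tag{A.3}$$

*Part (a).* If $\theta_t/\log t\to u^*/\gamma^*$, then $\ell_t^{\max}=t^{-1+o(1)}$ and so $W_t=t^{o(1)}$.

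Conversely, use (A.3) with $a=0$. For fixed $\delta>0$ and large $t$, the vector $v=\theta_j+\delta u^*\log t/\gamma^*$ has $\ell(\gamma(v))\le1/t$. Lemma A.1 gives $\|\theta_t-\theta_j\|\le2\delta\log t/\gamma^*+O(1)$. Since $\delta$ is arbitrary,

$$\gamma^*\rho_t\ge\gamma(\theta_t)\ge(1-o(1))\log t.$$

Lemma A.2 with $b=1$ and (A.1) now imply $u_t\to u^*$ and $\rho_t\sim\gamma^*\sigma_t$.

It follows that $h_t\le\eta\exp(-(1-\delta)\gamma^{*2}\sigma_t)$ for large $t$. The sequence $\exp((1-\delta)\gamma^{*2}\sigma_t)$ therefore has bounded increments, so $\gamma^{*2}\sigma_t\le(1+o(1))\log t$. Together with the lower bound, this gives

$$\gamma^*\rho_t\sim\gamma^{*2}\sigma_t\sim\log t.\tag{A.4}$$

*Part (b).* By (A.1) and (A.3), $\sigma_t\to\infty$ and $\langle u^*,u\rangle\ge\gamma^*$. Since $\langle u^*,\theta_t\rangle$ is nondecreasing and $u_t\to u$, we have $\rho_{j(t)}\le(1+o(1))\rho_t$. By Lemma A.2, $\gamma^*\rho_t\le(1+o(1))\log t$ along a subsequence. Divide (A.3) by $\rho_{j(t)}$ along this subsequence.

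*Part (c).* Fix $\delta>0$. Summing (A.2) over dyadic blocks bounds $\sum_{k\ge1}k^{-\delta}R_k$ by a deterministic constant. Hence $\sum_{k\ge1}k^{-\delta}\omega_k\ell_k^{\max}$ has finite expectation and is finite almost surely. The coverage assumption gives $W_t=O(t^{a+2\delta})$.

For group DRO, Claim 1 and (A.2) give

$$\nu\sum_{k<t}R_{k,g}\le\Phi_t-\log q_{0,g}=O(\log^2t).$$

Moreover, $\mathbb E[\sum_gR_{k,g}\mid\mathcal F_k]\ge\mu\ell_k^{\max}/n$. The same argument, applied to $\sum_gR_{k,g}$, gives $W_t=O(t^\delta)$. ∎

#### A.2.2 Proof for Proposition 1

Positive limiting weights and (A.2) give $W_t=O(\log^2t)$, so (A.4) holds and $u_t\to u^*$. The assumed rate implies

$$\sum_ip_i^*\big(m_i(\theta_t)-\gamma(\theta_t)\big)\le\rho_t\big(\gamma^*-\gamma(u_t)\big)\to0.$$

The margins in $S$ thus differ by $o(1)$, and all other margins exceed them by a diverging amount. Hence $p_t\to\bar w$, the normalized restriction of $w$ to $S$. It follows that $\theta_t/\sigma_t\to\sum_i\bar w_iz_i$. By (A.4) this limit is $\gamma^*u^*$, and linear independence gives $\bar w=p^*$. ∎

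#### A.2.3 Proof for Theorem 2

By Theorem 1, almost surely $\theta_t/\log t\to u^*/\gamma^*$ and $\varepsilon_t=t^{-1+o(1)}$.

*Part (a).* The losses outside $S$ are summable, so $s_{t,g}$ is bounded. By (3) and (A.4), $\Phi_t\sim\kappa\log t/\gamma^{*2}$. Now use $q_{t,g}=e^{s_{t,g}-\Phi_t}$.

*Part (b).* We proceed in three steps.

**Step 1: removing the noise.** Given $(\theta,s)$, let $q=\operatorname{softmax}(s)$ and

$$E_g=\frac1{n_g}\sum_{i\in I_g}e^{-m_i(\theta)},\qquad E=\sum_gq_gE_g.$$

For the rest of Appendix A.2, we redefine

$$p_i=\frac{q_{g(i)}e^{-m_i(\theta)}}{n_{g(i)}E},\qquad h=\mu\eta E,\qquad F(\theta,s)=h\Big(\sum_ip_iz_i,\ (\kappa E_g/E)_g\Big).$$

Since $q_{t+1,g}=q_{t,g}(1+O(\varepsilon_t))$, the state $X_t=(\theta_t,s_t)$ satisfies

$$X_{t+1}-X_t=F(X_t)+N_t+O(\varepsilon_t^2).$$

Here $N_t$ is linear in $\xi_t-\mathbb E\xi_t$. It is a martingale difference with $\|N_t\|\le C\varepsilon_t$, and it vanishes for full batches.

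For $b<1/2$, the conditional variances of $t^bN_t$ are almost surely summable, so $\sum_tt^bN_t$ converges. Summation by parts gives $\sum_{k\ge t}N_k=O(t^{-b})$. The derivative of $F$ near $X_t$ is $O(\varepsilon_t)$. Hence $\tilde X_t=X_t+\sum_{k\ge t}N_k$ satisfies

$$\tilde X_{t+1}-\tilde X_t=F(\tilde X_t)+O(t^{-1-\beta+o(1)}),\qquad \tilde X_t-X_t=O(t^{-\beta+o(1)}).\tag{A.5}$$

It suffices to prove part (b) and the expansions of Theorem 3 for $\tilde X_t$. We drop the tildes, evaluate $q,p,h$ along this sequence, and put $\sigma_t=\sum_{k<t}h_k$. The errors in (A.5) are summable, so (A.1) holds up to constants. Thus $\sigma_t\to\infty$ and $\sigma_t=O(\log t)$.

**Step 2: a Lyapunov function.** Let $P=(p^*)^G$. By **C3**, there is a vector $r^*$ with

$$e^{-\langle z_i,r^*\rangle}=n_{g(i)}p_i^*/P_{g(i)}\qquad(i\in S).$$

Define

$$r_t=\theta_t-\gamma^*\sigma_tu^*-r^*,\qquad V_t=\tfrac12\|r_t\|^2+\kappa^{-1}D_{\rm KL}(P\|q_t).$$

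We have $\|r_t\|=O(\log t)$ and $D_{\rm KL}(P\|q)=\log\sum_ge^{s_g}-\langle P,s\rangle+\text{const}$. Suppressing $t$ on the right, (A.5) gives

$$V_{t+1}-V_t=h\Big[\sum_i(p_i-p_i^*)\langle z_i,r\rangle+1-\sum_gP_gE_g/E\Big]+O(t^{-1-\beta+o(1)}).\tag{A.6}$$

To bound the bracket, introduce

$$\pi_i=\frac{q_{g(i)}}{n_{g(i)}}\exp\Big(-\gamma^*\sigma\big(\langle z_i,u^*\rangle-\gamma^*\big)-\langle z_i,r^*\rangle\Big).$$

Then $p_i\propto\pi_ie^{-\langle z_i,r\rangle}$, so the first sum in (A.6) equals $-\sum_i(p_i-p_i^*)\log(p_i/\pi_i)$. On $S$ we have $\pi_i=q_{g(i)}p_i^*/P_{g(i)}$. Outside $S$ we have $\pi_i\le Ce^{-c_0\sigma}$ for some $c_0>0$. Consequently

$$-\sum_ip_i\log\frac{p_i}{\pi_i}\le\sum_i\pi_i-1\le Ce^{-c_0\sigma},\qquad \sum_{i\in S}p_i^*\frac{p_i}{\pi_i}\le\sum_gP_g\frac{E_g}{E}.$$

With $\varphi(x)=x-1-\log x\ge0$, we conclude that

$$V_{t+1}-V_t\le-h\sum_{i\in S}p_i^*\varphi(p_i/\pi_i)+Che^{-c_0\sigma}+O(t^{-1-\beta+o(1)}).$$

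The last two terms are summable. Hence $V_t$ is bounded and

$$\sum_th_t\,\varphi(p_{t,i}/\pi_{t,i})<\infty\qquad(i\in S).\tag{A.7}$$

**Step 3: the limit.** Since $V_t$ is bounded, $r_t$ is bounded and $q_{t,g}$ is bounded below whenever $P_g>0$. This has four consequences:

- $p_{t,i}\to0$ outside $S$;
- the ratios $p_i/\pi_i$ are bounded above and below;
- every $E_g/E$ is bounded;
- $h_t=t^{-1+o(1)}$.

In particular, the error in (A.5) is $O(h_tt^{-\beta+o(1)})$. So $r$, $p$ and $p_i/\pi_i$ change by $O(h_t)$ per step, and their interpolations are Lipschitz in $\sigma$.

A nonnegative integrable Lipschitz function tends to zero. Thus (A.7) gives $p_i/\pi_i\to1$ on $S$. Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}\{z_i-z_j:i,j\in S\}$. Since $p_i/\pi_i\propto e^{-\langle z_i,r\rangle}$, we get $\Pi r_t\to0$.

The derivative of $\Pi r$ with respect to $\sigma$ is $\Pi\sum_i(p_i-p_i^*)z_i+o(1)$. Its first term is Lipschitz in $\sigma$, so it must also tend to zero: otherwise $\Pi r$ would move by a fixed amount infinitely often. The vector $\sum_i(p_i-p_i^*)z_i$ lies within $o(1)$ of $U$, so it tends to zero as well. Linear independence gives $p_t\to p^*$.

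Finally, if $P_g>0$, then $q_{t,g}=\sum_{i\in S\cap I_g}\pi_{t,i}\to P_g$. Part (a) covers the other groups. ∎

#### A.2.4 Proof for Theorem 3

We continue with the corrected sequence, and we may take $r^*=0$. For $i\in S$, put $\bar z_i=z_i-\gamma^*u^*\in U$. On $U$, define

$$\Lambda(y)=\log\sum_{i\in S}p_i^*e^{\langle\bar z_i,y\rangle}.$$

Then $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$. The Hessian $H=\nabla^2\Lambda(0)$ is positive definite on $U$, with smallest eigenvalue $\lambda_{\min}$.

Let $x_t=\Pi\theta_t=\Pi r_t$. By linear independence, there is a unique $y_t\in U$ such that $q_{t,i}\propto p_i^*e^{\langle\bar z_i,y_t\rangle}$ on $S$. It is an affine function of $s_t$. The preceding proof shows that $Y_t=(x_t,y_t)\to0$.

Fix $b,b'$ with

$$c\gamma^{*2}<b<b'<\min\{\beta\gamma^{*2},\kappa,\lambda_{\min}/2\}.$$

Boundedness of $r_t$ gives $\gamma^{*2}\sigma_t\sim\log t$. By Theorem 2(a) and the bound on $E_i/E=p_i/q_i$, both $q$ and $p$ have mass $O(e^{-b'\sigma})$ outside $S$. The error in (A.5) is $O(he^{-b'\sigma})$. Up to errors $O(e^{-b'\sigma})$, we therefore have

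$$\Pi\sum_ip_iz_i=\nabla\Lambda(y-x),\qquad \frac{E_i}{E}=\exp\big(-\langle\bar z_i,x\rangle+\Lambda(y)-\Lambda(y-x)\big)\quad(i\in S).$$

Expanding at zero turns (A.5) into

$$Y_{t+1}=Y_t+h_t\Big[JY_t+O\big(\|Y_t\|^2+e^{-b'\sigma_t}\big)\Big],\qquad J=\begin{pmatrix}-H&H\\-\kappa I&0\end{pmatrix}.$$

The eigenvalues $\zeta$ of $J$ solve $\zeta^2+k\zeta+\kappa k=0$, where $k$ is an eigenvalue of $H$. Complex roots have real part $-k/2$. Real roots lie in $[-k,0)$ and have product $\kappa k$, so both are at most $-\kappa$. All eigenvalues thus have real part below $-b'$.

Choose an inner product in which $\langle Y,JY\rangle\le-b'\|Y\|^2$. In its norm, for large $t$,

$$\|Y_{t+1}\|\le e^{-bh_t}\|Y_t\|+Ch_te^{-b'\sigma_t}.$$

Multiplying by $e^{b\sigma_{t+1}}$ and summing gives $Y_t=O(e^{-b\sigma_t})=O(t^{-c})$. If $|S|=1$, then $U=\{0\}$ and this bound is trivial. In both cases $q_t=p^*+O(t^{-c})$.

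The support vectors span the orthogonal sum $U\oplus\mathbb Ru^*$. The component of $\theta_t$ orthogonal to this span has increments $O(h_te^{-b'\sigma_t})$, so it equals $v+O(t^{-c})$ for some $v$. This proves the expansion of $\theta_t$.

With $A_t=\langle\theta_t,u^*\rangle\asymp\log t$, the expansion gives $\gamma(\theta_t)=\gamma^*A_t+O(t^{-c})$ and $\rho_t=A_t+O(1/A_t)$. The margin bound follows. Under the span condition, the original iterates stay in the span of the support vectors, so $v=0$. ∎

### A.3 Supplementary material for Section 4

#### A.3.1 The dynamics on the sphere

Put $a_t=h_t\rho_t^{L-2}$ and $\bar d_{t,i}=d_{t,i}/\rho_t^{L-1}\in D_i(u_t)$. The vectors $\bar d_{t,i}$ are uniformly bounded, and

$$\theta_{t+1}=\rho_t\Big(u_t+a_t\sum_ip_{t,i}\bar d_{t,i}\Big).$$

Suppose that $\gamma(u_t)\ge c>0$. Using $\langle\bar d_{t,i},u_t\rangle=Lm_i(u_t)$, we obtain

$$a_t\le\eta\rho_t^{L-2}e^{-c\rho_t^L},\qquad c\rho_ta_t\le\rho_{t+1}-\rho_t\le C\rho_ta_t\le C',\tag{A.8}$$

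$$u_{t+1}=u_t+a_t(I-u_tu_t^\top)\sum_ip_{t,i}\bar d_{t,i}+O(a_t^2).\tag{A.9}$$

We give step $t$ the duration $a_t$. We interpolate $u_t$ linearly and keep $p_t$ and $\bar d_t$ constant during each step. The time spent on examples whose margin exceeds the minimum by more than $\delta$ is

$$b_t^\delta=a_t\sum_{i:\ m_i(u_t)>\gamma(u_t)+\delta}p_{t,i}.$$

The first lemma shows that the total of these times is small.

**Lemma A.3.** *Fix $t_0$ and $c,\delta>0$. Let $\mathcal G_t$ be the event that $\rho_{t_0}\ge1$, that $\gamma(u_k)\ge c$ for $t_0\le k\le t$, and that $\omega_t\ge e^{-\delta\rho_t^L/2}$. Then, with $C$ independent of $t_0$,*

$$\mathbb E\Big[\sum_{t\ge t_0}b_t^\delta\mathbf 1_{\mathcal G_t}\ \Big|\ \mathcal F_{t_0}\Big]\le Ce^{-\delta\rho_{t_0}/2}.$$

*Proof.* On $\mathcal G_t\in\mathcal F_t$, the loss bounds give

$$b_t^\delta\le\eta\rho_t^{L-2}\varepsilon_te^{-\delta\rho_t^L},\qquad \mathbb E[a_t\mid\mathcal F_t]\ge\tfrac14\eta\rho_t^{L-2}\omega_t\varepsilon_t.$$

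Hence $b_t^\delta\le4e^{-\delta\rho_t/2}\,\mathbb E[a_t\mid\mathcal F_t]$. By (A.8), on every run,

$$\sum_{t\ge t_0}a_te^{-\delta\rho_t/2}\mathbf 1_{\mathcal G_t}\le C\int_{\rho_{t_0}}^\infty e^{-\delta\rho/2}d\rho.$$

Take conditional expectations. ∎

The next two lemmas follow the limiting argument of Benaïm et al. (2005) and Davis et al. (2020). They are deterministic.

**Lemma A.4.** *Consider a sequence of segments of runs, each of duration $T$. Suppose that $\gamma(u_t)\ge c>0$ at the start of every step, that the smallest norm on the segment tends to infinity, and that $\sum_tb_t^\delta\to0$ for every $\delta>0$. Along a subsequence, the directions converge uniformly to a Lipschitz curve $u(\cdot)$ on the sphere, and $p$ converges weakly in $L^2$ to some $\lambda(\cdot)$. The function $\gamma(u(\cdot))$ is nondecreasing. If it is constant, then $u(\cdot)$ is a constant KKT direction and $\lambda(\tau)$ is a multiplier for almost every $\tau$.*

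*Proof.* The durations of the steps tend to zero by (A.8). Compactness gives a uniform limit $u$, and weak limits $\lambda_i$ of $p_i$ and $v_i$ of $p_i\bar d_i$. The assumption on $b^\delta$ forces the probability vector $\lambda$ to be supported on $\{i:m_i(u)=\gamma(u)\}$ almost everywhere.

For a fixed vector $e$, the function $\psi_e(x)=\max_{d\in D_i(x)}\langle e,d\rangle$ is upper semicontinuous and bounded on the sphere. Passing to the limit in $\langle e,p_{t,i}\bar d_{t,i}\rangle\le p_{t,i}\psi_e(u_t)$ gives $\langle e,v_i\rangle\le\lambda_i\psi_e(u)$ almost everywhere. Using a countable dense set of $e$ and convexity, we get $v_i\in\lambda_iD_i(u)$. Thus (A.9) becomes

$$u'=\sum_iv_i-L\gamma(u)u.$$

At almost every time, each $m_i\circ u$ that attains the minimum has the same derivative as $\gamma\circ u$. By **C2** and $\langle u,u'\rangle=0$,

$$(\gamma\circ u)'=\Big\langle\sum_iv_i,u'\Big\rangle=\|u'\|^2.$$

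If $\gamma\circ u$ is constant, then $u'=0$, which is the KKT condition. ∎

The margin takes only finitely many values on KKT directions. Indeed, these directions form a semialgebraic set. It has finitely many components, each connected by continuous paths that are $C^1$ except at finitely many points. Along such a path, the chain rule above gives $(\gamma\circ u)'=L\gamma(u)\langle u,u'\rangle=0$. We call these margins the *KKT values*.

**Lemma A.5.** *Let $0<c<c'$, where $c$ is not a KKT value. There is $\delta\in(0,1)$ with the following property. If $\rho_{t_0}\ge1/\delta$, $\gamma(u_{t_0})\ge c'$, and $t_1<\infty$ is the first later time with $\gamma(u_{t_1})\le c$, then $\sum_{t_0\le t<t_1}b_t^\delta>\delta$.*

*Proof.* Otherwise, take counterexamples for a sequence $\delta\to0$. The margin changes at bounded speed, so each lasts at least some fixed duration $T>0$. Apply Lemma A.4 to their final segments of duration $T$. The limiting margin is nondecreasing, is at least $c$, and ends at $c$. It is therefore constant, which makes $c$ a KKT value. ∎

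#### A.3.2 Proof for Theorem 4

On **A1**, choose $c>0$ and $t_0$ with $\gamma(u_t)\ge c$ for all $t\ge t_0$. By (A.8), $\rho_t$ is then nondecreasing. We first show that

$$\rho_t\to\infty,\qquad \log(1/\omega_t)=o(\rho_t^L).\tag{A.10}$$

*Schemes with $\omega_t\ge t^{-o(1)}$.* We have $\mathbb E[\|w_t\|_1\mid\mathcal F_t]\ge\omega_t$. Azuma's inequality and the Borel–Cantelli lemma give $\sum_{t_0\le k<t}\|w_k\|_1\ge\sqrt t$ eventually. All margins are at most $C\rho_k^L$, so (A.8) gives

$$\rho_{k+1}-\rho_k\ge C^{-1}\|w_k\|_1e^{-C\rho_k^L}.$$

Summing yields $\rho_te^{C\rho_t^L}\ge\sqrt t/C$. Hence $\rho_t^L\ge C^{-1}\log t$ eventually, which proves (A.10).

*Group DRO.* For $L\ge2$, (A.8) shows that $a_k$ is bounded and that $a_k\le C\log(\rho_{k+1}/\rho_k)$. Claim 1 then gives

$$\Phi_t-\Phi_{t_0}\le2\kappa\sum_{k=t_0}^{t-1}a_k\rho_k^{2-L}\le C\rho_{t_0}^{2-L}\log(\rho_t/\rho_{t_0}).$$

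Each $s_{t,g}$ is nondecreasing, and $\Phi_{t+1}-\Phi_t\le2\nu$ for every value of $\xi_t$. Therefore

$$\omega_t\ge\frac{\mu e^{-2\nu}}{n}\Big(\min_gq_{t_0,g}\Big)\Big(\frac{\rho_t}{\rho_{t_0}}\Big)^{-C\rho_{t_0}^{2-L}}.\tag{A.11}$$

If $\rho_t$ were bounded, the group weights and the loss derivatives would be bounded away from zero. Since $\sum_t\xi_{t,1}=\infty$ almost surely, we would have $\sum_ta_t=\infty$, contradicting (A.8). Thus $\rho_t\to\infty$, and (A.11) proves (A.10).

*Conclusion.* Apply Lemma A.3 for all integers $t_0$ and all positive rational $c,\delta$. Together with (A.10), it shows that, almost surely on **A1**,

$$\sum_tb_t^\delta<\infty\qquad\text{for every }\delta>0.$$

If $\gamma(u_t)$ did not converge, we could choose $c<c'$ strictly between its lower and upper limits, with $c$ not a KKT value. There would be infinitely many disjoint descents from $c'$ to $c$. By Lemma A.5, each late descent contributes more than $\delta$ to the sum, a contradiction.

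Finally, $\rho_t\to\infty$ and (A.8) imply $\sum_ta_t=\infty$. If $u_{t_j}\to u$, apply Lemma A.4 to the segments of duration $T$ that end at $t_j$. Their limiting margin is constant, so $u$ is a KKT direction. ∎

#### A.3.3 Proof for Proposition 2

Choose $c\in(0,\gamma_0)$ that is not a KKT value, and take $\delta$ from Lemma A.5 with $c'=\gamma_0$. Let $t_1$ be the first time after $t_0$ with $\gamma(u_{t_1})\le c$.

The bound (A.11) holds for $t_0\le t<t_1$, with a deterministic constant. Since $L\ge2$ and $\min_gq_{t_0,g}\ge e^{-\rho_{t_0}}$, it implies $\omega_t\ge e^{-\delta\rho_t^L/2}$ once $\rho_{t_0}$ is large enough. So $\mathcal G_t$ holds before $t_1$. Lemmas A.3 and A.5 and Markov's inequality give

$$\mathbb P(t_1<\infty\mid\mathcal F_{t_0})\le C\delta^{-1}e^{-\delta\rho_{t_0}/2}.$$

If $t_1=\infty$, then **A1** holds. ∎

#### A.3.4 Proof for Theorem 5

*Part (a).* For $L=2$ we have $a_t=h_t$, so (3) and (A.9) use the same time. Suppose that $(u_{t_j},q_{t_j})\to(u,q)$. Consider the segments of duration $T$ that end at $t_j$, indexed by $[-T,0]$.

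As in the proof of Theorem 4, along a subsequence the directions converge to the constant $u$, and $p$ converges weakly to multipliers $\lambda(\tau)$ of $u$. By (3), the interpolated weights are uniformly Lipschitz. A further subsequence converges to a solution of $\bar q'=\kappa(\lambda^G-\bar q)$ with $\bar q(0)=q$. Hence

$$q=e^{-\kappa T}\bar q(-T)+\kappa\int_{-T}^0e^{\kappa\tau}\lambda(\tau)^G\,d\tau.$$

The multipliers of $u$ form a compact convex set, because each $D_i(u)$ is compact and convex. So $q$ is within $2e^{-\kappa T}$ of the group sums of a multiplier. Let $T\to\infty$.

*Part (b).* By (A.8), for large $t$,

$$\sum_{k\ge t}h_k\le C\sum_{k\ge t}\frac{\rho_{k+1}-\rho_k}{\rho_k^{L-1}}=O(\rho_t^{2-L}).$$

Equation (3) gives convergence of $q_t$ at this rate and shows that $\Phi_t$ has a finite limit $\Phi_\infty$. Therefore $q_{\infty,g}\ge q_{0,g}e^{-\Phi_\infty}>0$. ∎

### A.4 Supplementary material for Section 5

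#### A.4.1 Proof for Proposition 3

The KKT conditions give $\hat\theta=\sum_i\alpha_iz_i$, where $\alpha_i\ge0$, and $\alpha_i>0$ only if $\langle z_i,\hat\theta\rangle=1-a_i$. Put

$$r_t=\theta_t-\hat\theta\log t,\qquad e_i=\langle z_i,r_t\rangle,\qquad T_i=\big(h_tp_{t,i}-\alpha_i\log(1+1/t)\big)e_i.$$

Then

$$\|r_{t+1}\|^2\le\|r_t\|^2+2\sum_iT_i+2\eta h_t+O(t^{-2}).$$

Fix $0<\delta<\min_i(1-a_i)$. For large $t$, we have $t^{-a_i-\delta/2}\le w_{t,i}\le t^{-a_i+\delta/2}$. There are three cases.

- If $e_i>\delta\log t$, then $h_tp_{t,i}\le\eta t^{-1+\delta/2}e^{-e_i}$. Hence $T_i\le Ct^{-1-\delta/2}\log t$.
- If $|e_i|\le\delta\log t$, then $T_i\le(h_tp_{t,i}+\alpha_i/t)\,\delta\log t$.
- If $e_i<-\delta\log t$, then $T_i\le0$. This is immediate when $\alpha_i=0$. Otherwise $m_i(\theta_t)\le(1-a_i-\delta)\log t$, so $h_tp_{t,i}\ge\frac\eta2t^{-1+\delta/2}\ge\alpha_i/t$.

Summing and using (A.2) gives $\|r_t\|^2\le C\delta\log^2t+O(\log t)$, with $C$ independent of $\delta$. Thus $r_t=o(\log t)$. ∎

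#### A.4.2 Proof for Proposition 4

Let $\bar\theta$ be an interpolator, and let $G_t$ be the gradient of the weighted squared loss $R_t$. Then $\langle G_t,\theta_t-\bar\theta\rangle=2R_t$, and the Cauchy–Schwarz inequality gives $\|G_t\|^2\le2R_t$. Therefore

$$\|\theta_{t+1}-\bar\theta\|^2\le\|\theta_t-\bar\theta\|^2-2\eta(2-\eta)R_t,$$

so $\sum_tR_t<\infty$. The first inequality of Claim 1 holds for any nonnegative loss, so $\Phi_t$ is bounded. Each $s_{t,g}$ is nondecreasing and at most $\Phi_t$, and hence has a finite limit. It follows that $q_t$ converges to a vector with positive entries. ∎
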